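# TIGHT SDR APPROXIMATION BOUNDS FOR ROBUST MULTICAST BEAMFORMING WITH MULTI-ANTENNA USERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study max-min-fair multicast beamforming from $N$ antennas to $M$ users with known complex channel matrices of arbitrary rank. The interference constraints must hold over arbitrary compact uncertainty sets. We show that, for $N\ge2$, the worst-case gap of semidefinite relaxation (SDR) is $N+\Theta(M)$, and at most $N+40M$. The earlier robust bound, for single-antenna users and $J$ uncertainty balls, was $O(MN\log J)$. We also prove a dimension-free inequality: any $M$ positive semidefinite forms of a circularly symmetric complex Gaussian vector simultaneously reach $1-\epsilon$ times their means with probability at least $\exp(-CM/\epsilon^4)$. It follows that the gap of each instance is $O(\omega^2+M)$, where $\omega\le\sqrt N$ is a Gaussian width of the constraints. Given an SDR solution, Gaussian randomization attains this ratio with $e^{O(M)}$ samples. A modified procedure attains $O(\omega^2+M\log 2M)$ in expected polynomial time, provided that the worst-case interference can be evaluated efficiently.

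***Index Terms*—** multicast, robust beamforming, semidefinite relaxation, approximation bounds, plank theorem, Gaussian inequalities.

## 1. INTRODUCTION

Multicast beamforming is a nonconvex quadratically constrained quadratic program (QCQP), usually treated by SDR followed by Gaussian randomization [2]. Rounding loses performance for two reasons: some user receives a weak signal, and some power or interference constraint is overloaded. The standard analysis bounds the two losses separately and multiplies them.

With one power constraint, the SDR gap is $\Theta(M)$ [3]; see [4] for multiple groups. With $J$ quadratic constraints, the bound in [5] is $O(M\log J)$. Wu, Yue, So and Ma [1] initiated the analysis of semi-infinite constraints. Using an $\epsilon$-net, they obtained $O(MN\log J)$ for single-antenna users and $J$ primary users with norm-bounded channel errors. They attributed the factor $N$ to the dimension of the uncertainty. This raises the question of what robustness really costs in a max-min QCQP.

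We show that the two losses add. In the worst case, the gap is $N$, with coefficient exactly one, plus a term of order $M$. The underlying statement is a plank theorem for matrices of arbitrary rank: given $M$ positive semidefinite matrices $D_i$ of trace one on $\mathbb C^N$, some unit vector $z$ satisfies $z^HD_iz\ge1/(N+40M)$ for every $i$.

The closest earlier result is Ball's complex plank theorem [6], which gives $1/M$ when every $D_i$ has rank one. For general matrices, applying it to leading eigenvectors gives only $1/(MN)$. Our contribution concerns this general case.

The proof starts from a maximizer of a product of received powers, an idea taken from [6–8]. We then correct this point by a walk that depends continuously on a vector of user weights, and select the weights by Brouwer's theorem. Freezing nearly violated constraints during a walk is due to Lovett and Meka [9], and our key lemma resembles the Beck–Fiala theorem [10]. The topological step is inspired by Aharoni and Haxell [11] and by the use of eigenvalue counts for quadratic systems [12].

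Section 2 formulates the problem. Section 3 contains the theorems and the proofs of the upper bounds. Section 4 gives matching examples, and Section 5 concludes.

Throughout, $\sigma_k(A)$ is the $k$th largest eigenvalue of a Hermitian matrix $A$. We write $\Lambda_L(A)$ for the sum of its $L$ largest eigenvalues, or for its trace if $L$ exceeds its order. Also, $x_+=\max\{x,0\}$, and $C$ denotes an absolute constant whose value may change.

## 2. SYSTEM MODEL AND PROBLEM FORMULATION

### 2.1. Problem Formulation

A base station sends a common signal with beamformer $w\in\mathbb C^N$. Secondary user (SU) $i$ has a known nonzero channel matrix $H_i$ and unit noise power. After maximum-ratio combining, its SNR is $w^HR_iw$, where $R_i=H_i^HH_i$.

The channel of primary user (PU) $j$ lies in a compact set $\mathcal U_j\subset\mathbb C^N$. We require $|u^Hw|^2\le\eta_j$ for all $u\in\mathcal U_j$ and $j=1,\dots,J$, together with $\|w\|^2\le P$. Here $\eta_j,P>0$.

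More generally, let $\mathcal Q$ be any compact set of positive semidefinite matrices containing $I/P$, and put $\|w\|_{\mathcal Q}^2=\max_{Q\in\mathcal Q}w^HQw$. The design problem is

$$
v_{\rm QP}=\max_{\|w\|_{\mathcal Q}\le1}\ \min_{i=1,\dots,M}w^HR_iw. \tag{1}
$$

The interference constraints correspond to $Q=uu^H/\eta_j$. The model of [1] is the case in which each $R_i$ has rank one and each $\mathcal U_j$ is a ball.

### 2.2. SDR and Gaussian Randomization

The SDR of (1) is

$$
v_{\rm SDR}=\max_{W\succeq0}\Big\{\min_i{\rm Tr}(R_iW):\ {\rm Tr}(QW)\le1\ \ \forall Q\in\mathcal Q\Big\}. \tag{2}
$$

For balls, the $\mathcal S$-lemma turns (2) into a finite semidefinite program [1]. Our gap bounds do not require (2) to be tractable. Our algorithmic statements take an optimal solution $W^\star$ as input and assume that $\|\cdot\|_{\mathcal Q}$ can be evaluated.

**Algorithm 1** (Gaussian randomization [1, 2]).

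1. Draw independent samples $\xi^1,\dots,\xi^{\rm NR}\sim\mathcal{CN}(0,W^\star)$.
2. Return the vector $\xi^\ell/\|\xi^\ell\|_{\mathcal Q}$ with the largest minimum SNR.

Every $Q\in\mathcal Q$ satisfies $(W^\star)^{1/2}Q(W^\star)^{1/2}\preceq I$, because this matrix has trace at most one. Hence

$$
\|(W^\star)^{1/2}z\|_{\mathcal Q}\le\|z\|\qquad\text{for all }z. \tag{3}
$$

Define the Gaussian width $\omega=\mathbb E\|\xi\|_{\mathcal Q}$, where $\xi\sim\mathcal{CN}(0,W^\star)$. By (3), $\omega^2\le N$. If $\mathcal Q$ is finite, then $\mathbb Ee^{\xi^HQ\xi/2}\le2$ for each $Q$, and Jensen's inequality gives $\omega^2\le2\ln(2|\mathcal Q|)$.

## 3. APPROXIMATION ACCURACY ANALYSIS

Let $\Gamma(M,N)$ be the supremum of $v_{\rm SDR}/v_{\rm QP}$ over all instances of (1).

**Theorem 1.** *For any positive semidefinite $R_1,\dots,R_M,W\in\mathbb C^{N\times N}$, there is a vector $w\in\mathbb C^N$ such that*

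$$
ww^H\preceq W,\qquad w^HR_iw\ge\frac{{\rm Tr}(R_iW)}{N+40M}\quad\forall i. \tag{4}
$$

*Moreover, for $N\ge2$,*

$$
N+\tfrac14(M-9)_+\ \le\ \Gamma(M,N)\ \le\ N+40M. \tag{5}
$$

*The lower bound already holds with one PU whose uncertainty set is a ball.*

The next theorem replaces the union bound in the usual analysis. That bound guarantees only a fraction $\Omega(1/M)$ of each mean, with constant probability.

**Theorem 2.** *Let $R_1,\dots,R_M,W$ be positive semidefinite, let $\xi\sim\mathcal{CN}(0,W)$, and let $0<\epsilon<1$. In every dimension,*

$$
\Pr\big(\xi^HR_i\xi\ge(1-\epsilon){\rm Tr}(R_iW)\ \ \forall i\big)\ge\exp(-CM/\epsilon^4). \tag{6}
$$

**Corollary 1.** *For $0<\epsilon<1$ and ${\rm NR}\ge\exp(CM/\epsilon^4)$, with probability at least $1/2$ Algorithm 1 returns a beamformer whose minimum SNR is at least*

$$
\frac{1-\epsilon}{(\omega+C\sqrt M/\epsilon^2)^2}\,v_{\rm SDR}.
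$$

*In particular, $v_{\rm SDR}/v_{\rm QP}=O(\omega^2+M)$.*

When the PU channels are known exactly, this gives a gap of $O(M+\log(J+1))$. The exponential number of samples can be avoided at the cost of a logarithm.

**Theorem 3.** *Given $W^\star$, a randomized procedure returns a feasible beamformer whose minimum SNR is at least $v_{\rm SDR}/[C(\omega^2+M\ln 2M)]$ with probability at least $1/2$. It uses $O(M)$ eigendecompositions, one evaluation of $\|\cdot\|_{\mathcal Q}$, and an expected polynomial number of arithmetic operations.*

In the proofs we discard any user with ${\rm Tr}(R_iW)=0$ and write

$$
D_i=\frac{W^{1/2}R_iW^{1/2}}{{\rm Tr}(R_iW)},\qquad q_i(z)=z^HD_iz.
$$

Thus $D_i\succeq0$ and ${\rm Tr}\,D_i=1$.

### 3.1. Proof of Theorem 1

We first choose a starting point.

**Lemma 1.** *Let $t>0$, and let $z_0$ maximize $t\sum_i\ln q_i(z)-\|z\|^2$. Set*

$$
b_i=q_i(z_0),\qquad a_i=D_iz_0/b_i,\qquad B_i=D_i/b_i-a_ia_i^H.
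$$

*Then $\|z_0\|^2=tM$, $B_i\succeq0$ and $B_iz_0=0$. For all $x\in\mathbb C^N$ and $\alpha>0$,*

$$
q_i(z_0+x)=b_i\big(|1+a_i^Hx|^2+x^HB_ix\big), \tag{7}
$$

$$
\sum_iB_i\preceq I/t,\qquad \#\{i:|a_i^Hx|>\alpha\}\le\frac{e\|x\|^2}{t\alpha^2}, \tag{8}
$$

$$
{\rm Tr}\,B_i\ge1/b_i-e/t. \tag{9}
$$

*Proof.* The objective is upper semicontinuous, is finite somewhere, and tends to $-\infty$ at infinity. So a maximizer exists, and every $b_i$ is positive. Optimizing its scale gives $\|z_0\|^2=tM$. The Cauchy–Schwarz inequality gives $B_i\succeq0$, and direct expansion gives $B_iz_0=0$ and (7).

Compare $z_0$ with $z_0+\zeta x$ and average over $\zeta$ uniform on the unit circle:

$$
t\sum_i\mathbb E_\zeta\ln\big(|1+\zeta a_i^Hx|^2+x^HB_ix\big)\le\|x\|^2. \tag{10}
$$

By Jensen's formula, $\mathbb E_\zeta\ln|1+\zeta c|^2=(\ln|c|^2)_+$. If $x$ is replaced by $sx$ with $s\to0$, the $i$th expectation in (10) is therefore $s^2x^HB_ix+O(s^3)$. This proves the first part of (8).

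Dropping the terms $x^HB_ix$ from (10) gives $t\sum_i(\ln|a_i^Hx|^2)_+\le\|x\|^2$. Applying this to $\sqrt e\,x/\alpha$ proves the second part. The count in (8) is zero whenever its upper bound is below one, so $\|a_i\|^2\le e/t$. This gives (9). ∎

Some users of high rank may still be poorly served at $z_0$. The following lemma, proved in Section 3.2, corrects all of them at once. Its additive error depends on neither the dimension nor the number of users.

**Lemma 2.** *Let $B_1,\dots,B_M\succeq0$ act on $\mathbb C^n$, with $\sum_iB_i\preceq\beta I$. Let $L\ge0$ be an integer, and let $\theta\in\mathbb R^M$ satisfy*

$$
\Lambda_L\Big(\sum_i\lambda_iB_i\Big)\ge\sum_i\lambda_i\theta_i\qquad\forall\lambda\ge0. \tag{11}
$$

*Let $\alpha>0$, and let $\{a_j\}$ be a finite family of vectors such that*

$$
\#\{j:|a_j^Hx|>\alpha\}\le\|x\|^2/2\qquad\forall x. \tag{12}
$$

*Then there is a vector $d$ with*

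$$
\|d\|^2\le L,\qquad d^HB_id\ge\theta_i-2\beta\ \ \forall i,\qquad |a_j^Hd|\le(1+2^{-1/2})\alpha\ \ \forall j.
$$

Take $t=40$ in Lemma 1. Apply Lemma 2 on the subspace $z_0^\perp$ with

$$
L=N-1,\qquad\theta_i={\rm Tr}\,B_i,\qquad\beta=1/40,\qquad\alpha=\sqrt{e/20}.
$$

Condition (11) holds because $B_iz_0=0$, and the other conditions follow from (8). We obtain $d\perp z_0$ with $|a_i^Hd|<0.63$ for all $i$. By (7) and (9),

$$
q_i(z_0+d)\ge1+b_i\Big(0.37^2-\frac{2+e}{40}\Big)\ge1.
$$

Also, $\|z_0+d\|^2\le40M+N$. Thus $w=W^{1/2}(z_0+d)/\|z_0+d\|$ satisfies (4).

For $W=W^\star$, the relation $ww^H\preceq W^\star$ makes $w$ feasible for (1). This proves the upper bound in (5). The lower bound is proved in Section 4. ∎

### 3.2. Proof of Lemma 2

We need a selection principle, which follows from an $\epsilon$-net argument.

**Lemma 3.** *Let $X$ be a finite union of compact cubes of real dimension at most $m$. Let $Z$ be a Lipschitz map from $X$ to Hermitian matrices, each having more than $m/2$ positive eigenvalues. Then there is a Lipschitz map $v$ with $\|v(\mu)\|=1$ and $v(\mu)^HZ(\mu)v(\mu)>0$ for all $\mu\in X$.*

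*Proof.* The positive part $Z_+$ is Lipschitz, since it is the projection of $Z$ onto a closed convex cone. Put $r=\lfloor m/2\rfloor+1$. By compactness, $\sigma_r(Z_+(\mu))$ is bounded away from zero. Hence, for $g\sim\mathcal{CN}(0,I)$, we have $\Pr(\|Z_+(\mu)g\|\le s)=O(s^{2r})$ uniformly in $\mu$.

Fix $K>0$ and take an $\epsilon$-net of $X$ with $O(\epsilon^{-m})$ points. If $\|g\|\le K$ and $Z_+(\mu)g=0$ for some $\mu$, then $\|Z_+(\mu')g\|=O(\epsilon)$ at some net point $\mu'$. This has probability $O(\epsilon^{2r-m})$, which tends to zero with $\epsilon$.

Since $K$ is arbitrary, for almost every $g$ the vector $Z_+(\mu)g$ vanishes nowhere on $X$. Its normalization is the required $v(\mu)$. ∎

Now consider Lemma 2. We may assume $L\le n$. If $L\le2$, then (11) gives $\theta_i\le2\beta$, and $d=0$ works. So let $3\le L\le n$, and fix $0<\nu<1/(2L)$.

**Step 1: Sparse weights.** For $\mu\in[0,1]^M$, put $A_\mu=\sum_i\mu_iB_i$, so that $0\preceq A_\mu\preceq\beta I$. Let $\mu_{(k)}$ be the $k$th largest entry of $\mu$, with $\mu_{(k)}=0$ for $k>M$. Define

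$$
(\pi_m\mu)_i=(\mu_i-\mu_{(m+1)})_+ .
$$

Let $X_m\subseteq[0,1]^M$ be the set of vectors with at most $m$ nonzero entries. It is a finite union of cubes of dimension at most $m$. The map $\pi_m$ is Lipschitz, takes values in $X_m$, and fixes each point of $X_m$. Furthermore,

$$
\pi_l\pi_m=\pi_l\quad(l\le m),\qquad 0\le\mu_i-(\pi_m\mu)_i\le\mu_{(m+1)}. \tag{13}
$$

The $k$th step of our walk will depend on the weights only through $\pi_{k-2}$. This keeps the number of parameters small enough for Lemma 3.

**Step 2: A continuous family of walks.** For $k=2,\dots,L$, we construct Lipschitz maps $d_k:X_{k-2}\to\mathbb C^n$ such that

$$
\|d_k(\mu)\|^2\le(k-2)(1+2\nu), \tag{14}
$$

$$
|a_j^Hd_k(\mu)|\le(1+2^{-1/2})\alpha+k\sqrt\nu\quad\forall j, \tag{15}
$$

$$
d_k(\mu)^HA_\mu d_k(\mu)\ge\sum_{l=3}^k\big(\sigma_l(A_{\pi_{l-2}\mu})-3\nu\big). \tag{16}
$$

Start with $d_2=0$. For $k\ge3$ and $\mu\in X_{k-2}$, write $p=d_{k-1}(\pi_{k-3}\mu)$ and set

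$$
G=pp^H+A_\mu pp^HA_\mu+\sum_j(|a_j^Hp|-\alpha)_+^2\,a_ja_j^H,
$$

$$
Z=A_\mu-(\sigma_k(A_\mu)-\nu)I-\frac{\beta+\nu}{\nu^2}\,G.
$$

Both matrices are Lipschitz in $\mu$. By (14), $\|p\|^2<k-2$. Hence (12) gives ${\rm rank}\,G<2+(k-2)/2$.

The form $Z$ is positive definite on the intersection of $\ker G$ with the span of $k$ leading eigenvectors of $A_\mu$. This intersection has dimension greater than $(k-2)/2$. Lemma 3 therefore supplies a Lipschitz unit vector $v=v(\mu)$ with $v^HZv>0$. It follows that

$$
v^HA_\mu v\ge\sigma_k(A_\mu)-\nu,\qquad v^HGv\le\nu^2. \tag{17}
$$

Define $d_k(\mu)=p+v$. By (17), $|p^Hv|\le\nu$, which proves (14).

For (15), note that (12) implies $\|a_j\|\le\alpha/\sqrt2$. This settles the case $|a_j^Hp|\le\alpha+\sqrt\nu$. Otherwise (17) gives $|a_j^Hv|\le\sqrt\nu$, and the induction hypothesis applies.

Finally, (17) gives $|v^HA_\mu p|\le\nu$, and (13) gives $A_\mu\succeq A_{\pi_{k-3}\mu}$. Therefore

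$$
(p+v)^HA_\mu(p+v)\ge p^HA_{\pi_{k-3}\mu}\,p+\sigma_k(A_\mu)-3\nu.
$$

Together with the induction hypothesis and (13), this proves (16).

**Step 3: The weighted gain.** Let $\Delta$ be the probability simplex in $\mathbb R^M$. For $\lambda\in\Delta$, put $d(\lambda)=d_L(\pi_{L-2}\lambda)$. By (13),

$$
A_\lambda\succeq A_{\pi_{l-2}\lambda}\succeq A_\lambda-\beta\lambda_{(l-1)}I.
$$

Also, $\sigma_1(A_\lambda)+\sigma_2(A_\lambda)\le2\beta\lambda_{(1)}$. So (16) and (11) give

$$
\begin{aligned}
d(\lambda)^HA_\lambda d(\lambda)
&\ge\Lambda_L(A_\lambda)-2\beta\lambda_{(1)}-\beta\sum_{l\ge2}\lambda_{(l)}-3L\nu\\
&\ge\sum_i\lambda_i\theta_i-2\beta-3L\nu.
\end{aligned}
$$

**Step 4: Choosing the weights.** Define

$$
F_i(\lambda)=d(\lambda)^HB_id(\lambda)-\theta_i+2\beta+3L\nu.
$$

The map $F$ is continuous, and Step 3 says that $\lambda^TF(\lambda)\ge0$ on $\Delta$. By Brouwer's theorem, the map $\lambda\mapsto{\rm Proj}_\Delta(\lambda-F(\lambda))$ has a fixed point $\bar\lambda$. The optimality condition for the projection reads

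$$
(\lambda-\bar\lambda)^TF(\bar\lambda)\ge0\qquad\forall\lambda\in\Delta.
$$

Taking $\lambda$ to be each vertex in turn gives $F_i(\bar\lambda)\ge0$ for all $i$.

The vectors $d(\bar\lambda)$ stay bounded as $\nu\to0$. By (14) and (15), any limit point has the required properties. ∎

### 3.3. Proofs of Theorem 2 and Corollary 1

Let $g\sim\mathcal{CN}(0,I)$. For $A\succeq0$ and $s\ge0$,

$$
\mathbb Ee^{-sg^HAg}=\prod_k(1+s\sigma_k(A))^{-1}\le e^{-s{\rm Tr}A+s^2{\rm Tr}(A^2)/2}.
$$

For $A\ne0$ and $u>0$, this yields the standard bound

$$
\Pr(g^HAg\le{\rm Tr}A-u)\le\exp\big(-u^2/(2\,{\rm Tr}(A^2))\big). \tag{18}
$$

It suffices to prove (6) with threshold $1-9\epsilon$, for $0<\epsilon\le1/10$. We first show that, with probability at least $1/2$, a point serving every user lies within distance $O(\sqrt{M/\epsilon^3})$ of $g$. Set

$$
\alpha=\epsilon^{3/2}/8,\qquad t=38/\alpha^2,\qquad L=M+\lceil8M/\epsilon^2\rceil.
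$$

Apply Lemma 1 with this $t$. Let $\mathcal I=\{i:b_i<4\}$ and $\tau_i={\rm Tr}\,B_i$. By (9),

$$
b_i\tau_i\ge1-\epsilon,\qquad\tau_i\ge1/8\qquad(i\in\mathcal I). \tag{19}
$$

Let $\Pi$ be the orthogonal projection onto $\{a_1,\dots,a_M\}^\perp$, and put $y=\Pi g$.

**Step 1: A uniform alternative.** We claim that, with probability at least $3/4$, every nonnegative combination $A$ of $\{B_i:i\in\mathcal I\}$ satisfies

$$
\Lambda_L(A)\ge\tfrac\epsilon2{\rm Tr}A\qquad\text{or}\qquad y^HAy\ge(1-3\epsilon){\rm Tr}A. \tag{20}
$$

First fix $A\ne0$ with $\Lambda_L(A)\le\epsilon{\rm Tr}A$. Obtain $\bar A$ from $\Pi A\Pi$ by setting its $L-M$ largest eigenvalues to zero. This is a compression of $A$ to a subspace of codimension at most $L$. By Ky Fan's principle,

$$
(1-\epsilon){\rm Tr}A\le{\rm Tr}\bar A\le{\rm Tr}A,\qquad\sigma_1(\bar A)\le\frac{\epsilon\,{\rm Tr}A}{L-M}.
$$

Since $y^HAy\ge g^H\bar Ag$, (18) shows that $y^HAy\ge(1-2\epsilon){\rm Tr}A$, except with probability at most $e^{-4M/\epsilon}$.

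Apply this to those matrices $\sum_{i\in\mathcal I}n_iB_i/\tau_i$ that satisfy $\Lambda_L\le\epsilon\,{\rm Tr}$, where the $n_i$ are nonnegative integers with sum at most $M/\epsilon$. There are at most $2^{2M/\epsilon}$ of them, so the total failure probability is below $1/4$.

Now scale a general nonzero $A$ to have trace $M/\epsilon$, and round down its coefficients on the matrices $B_i/\tau_i$. The result $A'$ satisfies $A'\preceq A$ and ${\rm Tr}A'\ge(1-\epsilon){\rm Tr}A$. Outside the failure event, either $\Lambda_L(A')>\epsilon{\rm Tr}A'$ or $y^HA'y\ge(1-2\epsilon){\rm Tr}A'$. Both cases imply (20).

By Markov's inequality, $\|g-y\|^2\le4M$ with probability at least $3/4$. Call $g$ *good* if this bound and (20) both hold. Then $g$ is good with probability at least $1/2$.

**Step 2: Correcting a good sample.** Fix a good $g$ and let

$$
\mathcal S=\{i\in\mathcal I:y^HB_iy<(1-3\epsilon)\tau_i\}.
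$$

Every nonzero combination supported on $\mathcal S$ fails the second alternative in (20). So the family $\{B_i:i\in\mathcal S\}$ satisfies (11) with $\theta_i=\epsilon\tau_i/2$.

For $i\in\mathcal I\setminus\mathcal S$, put $c_i=B_iy/(y^HB_iy)$. Here $y^HB_iy\ge1/16$, so the Cauchy–Schwarz inequality and (8) give $\sum_i|c_i^Hx|^2\le16\|x\|^2/t$. Since $(e+16)/(t\alpha^2)\le1/2$, the combined family of all $a_i$ and all $c_i$ satisfies (12).

Take $d$ from Lemma 2, or $d=0$ if $\mathcal S$ is empty, and put $d'=4d/\sqrt\epsilon$. Then every $|a_i^Hd'|$ and $|c_i^Hd'|$ is at most $\epsilon$, and

$$
d'^HB_id'\ge\frac{16}\epsilon\Big(\frac{\epsilon\tau_i}2-\frac2t\Big)\ge4\tau_i\qquad(i\in\mathcal S).
$$

Set $z=z_0+y+d'$. We use (7), (19) and $a_i^Hy=0$ in three cases.

- If $i\notin\mathcal I$, then $q_i(z)\ge4(1-\epsilon)^2\ge1$.
- If $i\in\mathcal S$, the triangle inequality gives $\|B_i^{1/2}(y+d')\|\ge\sqrt{\tau_i}$. Hence $q_i(z)\ge1-\epsilon$.
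- If $i\in\mathcal I\setminus\mathcal S$, the Cauchy–Schwarz inequality gives $(y+d')^HB_i(y+d')\ge|1+c_i^Hd'|^2\,y^HB_iy$. Hence $q_i(z)\ge(1-\epsilon)^3(1-3\epsilon)$.

Thus every good $g$ admits a point $z$ with

$$
q_i(z)\ge1-6\epsilon\ \ \forall i,\qquad
\|z-g\|\le\sqrt{tM}+2\sqrt M+4\sqrt{L/\epsilon}\le C\sqrt{M/\epsilon^3}. \tag{21}
$$

**Step 3: From distance to probability.** Let $g'$ be an independent copy of $g$. Then $\tilde g=\sqrt{1-\epsilon}\,g+\sqrt\epsilon\,g'$ has law $\mathcal{CN}(0,I)$. Condition on a good $g$, choose $z$ as in (21), and define

$$
h=\sqrt{\frac{1-\epsilon}\epsilon}\,(z-g),\qquad u_i=\frac{D_iz}{\sqrt{q_i(z)}},\qquad
\mathcal T=\{x:|{\rm Re}\,u_i^Hx|\le\sqrt\epsilon\ \ \forall i\}.
$$

We have $\|u_i\|\le1$, and $\sqrt{q_i(x)}\ge{\rm Re}\,u_i^Hx$ for every $x$. If $g'=h+x$ with $x\in\mathcal T$, then $\tilde g=\sqrt{1-\epsilon}\,z+\sqrt\epsilon\,x$. Consequently,

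$$
q_i(\tilde g)\ge\big(\sqrt{(1-\epsilon)(1-6\epsilon)}-\epsilon\big)^2\ge1-9\epsilon\qquad\forall i.
$$

Šidák's inequality [13] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. It gives $\Pr(g'\in\mathcal T)\ge(\sqrt\epsilon/2)^M$. Translating the Gaussian density and using $\mathcal T=-\mathcal T$, we obtain

$$
\Pr(g'\in h+\mathcal T)\ge e^{-\|h\|^2}\Pr(g'\in\mathcal T)\ge e^{-CM/\epsilon^4}.
$$

Averaging over $g$ and taking $\xi=W^{1/2}\tilde g$ proves Theorem 2. ∎

For Corollary 1, let $p_0$ be the right side of (6). By (3), the function $g\mapsto\|(W^\star)^{1/2}g\|_{\mathcal Q}$ is 1-Lipschitz. Gaussian concentration [14] therefore gives $\Pr(\|\xi\|_{\mathcal Q}>\omega+s)\le e^{-s^2}$.

Choose $s^2=\ln(2/p_0)$. With probability at least $p_0/2$, a sample satisfies both the event in (6) and $\|\xi\|_{\mathcal Q}\le\omega+s$. Among $\lceil2/p_0\rceil$ samples, at least one does so with probability at least $1/2$. ∎

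### 3.4. Proof of Theorem 3

Take $W=W^\star$ and $s=8\ln(4M)$. Relabel the users so that $\sigma_1(D_i)>1/s$ exactly for $i\le m$. For these users, let $f_i$ be a unit leading eigenvector of $D_i$. If $m=0$, put $x=0$. Otherwise we compute $x$ with

$$
\|x\|^2=m,\qquad|f_i^Hx|\ge1/4\quad(i\le m), \tag{22}
$$

by a local-search version of the product maximization in [6, 7].

Draw $x$ uniformly from the sphere of radius $\sqrt m$ in the span of the $f_i$, until $|f_i^Hx|^2\ge1/(2m)$ for all $i$. Since $\Pr(|f_i^Hx|^2<u)\le u$, each draw succeeds with probability at least $1/2$.

While some $i$ has $|f_i^Hx|<1/4$, consider the polynomial $\zeta\mapsto\prod_{j\ne i}f_j^H(x+\zeta f_i)$. Its degree is below $m$, so its average over the $m$th roots of unity equals its value at zero. Choose a root of unity $\zeta$ at which its modulus is at least its modulus at zero. Replace $x$ by $x+\zeta f_i$ and rescale to norm $\sqrt m$.

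Before rescaling, $|f_i^Hx|$ has at least tripled, and $\|x\|^2\le m+3/2$. So each update multiplies $\prod_j|f_j^Hx|$ by at least

$$
3\big(1+3/(2m)\big)^{-m/2}\ge3e^{-3/4}>1.4.
$$

This product starts at or above $(2m)^{-m/2}$ and never exceeds $m^{m/2}$. Hence (22) is reached after $O(m\ln2m)$ updates.

Now draw $g\sim\mathcal{CN}(0,I)$ and set $z=8\sqrt s\,x+g$. For $i\le m$, we have $|f_i^Hg|\le\sqrt s$ except with probability $e^{-s}$. In that case $q_i(z)\ge|f_i^Hz|^2/s\ge1$.

For $i>m$, we have ${\rm Tr}(D_i^2)\le1/s$. Anderson's inequality [15] states that translating a symmetric convex set cannot increase its centered Gaussian measure. Together with (18), it gives $\Pr(q_i(z)\le1/2)\le e^{-s/8}$.

Thus $q_i(z)\ge1/2$ for all $i$ with probability at least $3/4$. By (3) and Markov's inequality, also with probability at least $3/4$,

$$
\|(W^\star)^{1/2}z\|_{\mathcal Q}\le8\sqrt{sM}+4\omega.
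$$

Normalizing $(W^\star)^{1/2}z$ in $\|\cdot\|_{\mathcal Q}$ completes the proof. ∎

## 4. TIGHTNESS EXAMPLES

We now prove the lower bound in (5). Take one PU whose uncertainty set is the unit ball, with $\eta_1=1$ and $P=N$. The feasible sets of (1) and (2) are $\|w\|\le1$ and $0\preceq W\preceq I$. If all $R_i$ have trace one, then $v_{\rm SDR}=1$. Choosing $R_i=I/N$ gives $v_{\rm QP}=1/N$, which settles the case $M\le9$.

For $M\ge10$, equip the complex lines of $\mathbb C^2$ with the metric $\arccos|x^Hx'|$, where $x,x'$ are unit representatives. A ball of radius $\vartheta$ has uniform measure $\sin^2\vartheta$. Choose $\sin^2\vartheta=1/(M-1)$.

A maximal set of lines with pairwise distances greater than $2\vartheta$ has at most $M-1$ members, and every line is within $2\vartheta$ of one of them. Let $h_j\in\mathbb C^2$ be unit vectors orthogonal to these lines. Then

$$
\min_j|h_j^Hx|^2\le\sin^2(2\vartheta)\|x\|^2\le\frac{4\|x\|^2}{M-1}\qquad\forall x\in\mathbb C^2.
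$$

Use the SU matrices $h_jh_j^H\oplus0$ and, if $N>2$, the matrix $0\oplus I_{N-2}/(N-2)$. Repeat users if necessary to obtain $M$ of them. If a feasible $w=(x,x')$ has minimum SNR $v$, then

$$
1\ge\|x\|^2+\|x'\|^2\ge v\Big(\frac{M-1}4+N-2\Big).
$$

This proves the lower bound in (5).

The linear dependence on $M$ in the exponent of (6) is also necessary. If $W=I_M$ and $R_i$ is the projection onto the $i$th coordinate, the probability equals $e^{-(1-\epsilon)M}$.

Finally, the complex field is essential. A real analogue of Theorem 2 would give a gap of $O(M)$ under a single power constraint, whereas the real gap is $\Theta(M^2)$ [3].

## 5. CONCLUSIONS

For complex max-min-fair beamforming with known SU channels of arbitrary rank, the losses caused by fairness and by robust interference constraints add. The worst-case SDR gap is $N+\Theta(M)$ for $N\ge2$, and the gap of each instance is $O(\omega^2+M)$. The proofs of these bounds use a fixed point and do not yield polynomial-time algorithms. We leave open whether the factor $\ln2M$ in Theorem 3 can be removed, and whether (6) holds at $\epsilon=0$ with a lower bound $e^{-CM}$.
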